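# Capacitated transit assignment with few bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic transit assignment with rigid capacities and loading priorities, the cost mapping is neither continuous nor monotone, and the algorithms in use carry no general guarantee. Hamdouch, Marcotte and Nguyen suggested that large networks should become tractable when few capacity constraints are active at equilibrium. We prove such a result. Consider an acyclic network in which a passenger denied a line arc can walk to its end, or to the destination, at no more than $\rho$ times its cost, and in which the decision to stay on board is separate from the boarding preferences. If some equilibrium saturates at most $k$ arcs, whose location is unknown, then a strategic flow of relative gap at most $\varepsilon$ is found by solving $\big(O(\rho^2\varepsilon^{-2}\log(2k\rho/\varepsilon))\big)^k$ linear programs of polynomial size. This number is independent of the size of the network and of the number of origin-destination pairs. For unrestricted $k$ the problem is PPAD-hard, even with one origin-destination pair and no priorities. Given the PCP theorem and the exponential time hypothesis for PPAD, our dependence on $k$ is optimal up to a factor $k^{o(1)}$ in the exponent.

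**Key words.** transit networks – strategic equilibrium – capacities – priorities – polymatroids – parameterized approximation – PPAD

## 1. Introduction

A passenger who may find a vehicle full needs a contingency plan. In the model of Marcotte and Nguyen [12] and Marcotte, Nguyen and Schoeb [13], this plan is a *strategy*, which ranks the arcs leaving each node. Passengers queue in random order and take their best arc that still has room. At equilibrium, only strategies of least expected cost are used. Hamdouch, Marcotte and Nguyen [10] added the priority of passengers already on board. Hamdouch and Lawphongpanich [9] carried the model over to timetables, and Zimmermann, Frejinger and Marcotte [18] gave an arc-based version with random utilities.

Computation has remained the weak point of this approach. There are exponentially many strategies, and their costs are defined implicitly by a loading procedure. Averaging and projection methods often work well, but the usual sufficient conditions for their convergence fail. We know of no earlier algorithm for the model with a bound on the time needed to reach a prescribed gap. The situation is better for path-based equilibria without random boarding. There, Harks et al. [11] give a polynomial algorithm for one commodity and a finite algorithm in general, and Feng et al. [8] give a complementarity formulation.

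The conclusion of [10] expresses the belief that large networks could be handled by exploiting the small number of capacity constraints active at equilibrium. Two obstacles stand in the way. First, the active constraints are not known in advance. An arc overloaded at some stage of an algorithm may be slack at equilibrium, and trying all sets of $k$ arcs multiplies the running time by about $|A|^k$, where $A$ is the arc set. Second, approximate boarding probabilities do not determine approximate flows, since best responses jump and loading is discontinuous.

The aim of this paper is to overcome both obstacles. We work in acyclic networks with fixed arc costs, where walking is a fallback at most $\rho$ times as costly as the arc it replaces (Assumption A). We let passengers decide to stay on board separately from their boarding preferences. This enlarges the strategy sets of [10], but makes no difference without priorities, or when at most one line arc leaves each node (Section 4.3). Our results are as follows.

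- Equilibrium flows are described by linear programs of polynomial size, indexed by one *cutoff* per line arc. The description is monotone in the cutoffs, so these can be rounded without violating any capacity (Theorem 1).
- If some equilibrium has at most $k$ saturated arcs, a flow of relative gap at most $\varepsilon$ can be computed with a number of linear programs that depends only on $k$, $\rho$ and $\varepsilon$. For fixed $\rho$ and $\varepsilon$ this number is $2^{O(k\log\log k)}$. The flow can also be made at least as good as every such equilibrium, for any given linear objective (Theorems 2 and 3).
- With no bound on $k$, the problem is PPAD-hard for a single origin-destination pair without priorities. Given the PCP theorem and the exponential time hypothesis for PPAD, a factor $2^{k^{1-\alpha}}$ with $\alpha>0$ cannot suffice, even for certain constant $\rho$ and $\varepsilon$ (Theorem 4). For the version with an objective, the exponent of $1/\varepsilon$ cannot be $o(k)$ under the ordinary exponential time hypothesis (Theorem 5).

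Several ingredients have precedents. Loading at one node is the eating procedure of Bogomolnaia and Moulin [3], and cutoffs are a standard tool in matching markets (Azevedo and Leshno [1]). Lemma 1 is a case of Edmonds' greedy theorem [7]. For frequency-based transit models, an arc-based linear program is due to Spiess and Florian [17], and a related gap function to Cepeda, Cominetti and Florian [4]. Searching the price space of a market with few goods goes back at least to Deng, Papadimitriou and Safra [6]. Restricting attention to candidates of large weight is a familiar device in parameterized approximation (see Marx [14]).

We begin with an example and then define the model. Sections 4 to 6 develop the algorithm, and Section 7 contains the lower bounds.

## 2. Cutoffs in a small priority network

Take the introductory network of [10], with 15 passengers travelling from node 1 to node 5. The walking arcs $(1,2)$, $(2,5)$, $(3,4)$ and $(4,5)$ cost 150, 800, 200 and 400. One line consists of the arc $(1,3)$, of cost 100. The other consists of $(2,3)$ and $(3,5)$, of costs 110 and 120. Both lines have capacity 10.

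At equilibrium everybody walks to node 2. The first two thirds of the queue board there, and nobody can board at node 3. We say that the arcs $(2,3)$ and $(3,5)$ have cutoffs $2/3$ and $0$.

Suppose that we only guess the cutoffs $0.7$ and $0$. A best response to this guess costs
$$150+0.7\cdot 230+0.3\cdot 800=551$$
per passenger, or 8265 in total. Now look for the cheapest flow that is *consistent* with the guess. It must fill both arcs, board at most 70% of the queue at node 2, and board nobody at node 3. These conditions are linear. The solution sends $100/7$ passengers to node 2 and the other $5/7$ along the path 1-3-4-5, at a total cost of $8371\frac37$. Comparing the two totals certifies a relative gap below 1.3%.

A guess of $0.6$ would have given an infeasible program, since 60% of the demand cannot fill the vehicle. We shall see that overestimating the cutoffs always preserves feasibility. The task is then to find an overestimate that nearly preserves the cost of a best response.

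## 3. The loading process

Let $G=(N,A)$ be an acyclic network with arc costs $c_a\ge0$. Parallel arcs are allowed. *Walking arcs* have infinite capacity. The other arcs form the set $A_L$ of *line arcs*, which is partitioned into directed paths called lines. The capacity $u_a>0$ is constant along each line. All data are rational. We use the following notation.

| | |
|---|---|
| $\sigma(a)$ | arc following $a$ on its line, if any |
| $G^r$ | subnetwork induced by the nodes from which destination $r$ can be reached |
| $d_{jr}$ | demand from a node $j\ne r$ of $G^r$ to $r$ |
| $j^+,\ j^-$ | arcs leaving and entering $j$ (within $G^r$ when $r$ is fixed) |
| $X$ | set of demand-feasible strategic flows |
| $\langle I\rangle$ | encoding length of the instance |

As in [10], passengers need escape routes. The parameter $\rho\ge1$ measures their quality.

**Assumption A.** For every destination $r$ and every line arc $a=(j,j')$ of $G^r$, there is a walking path of cost at most $\rho c_a$ from $j$ to $j'$ or from $j$ to $r$.

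If one can walk alongside the lines, $\rho$ is a ratio of speeds. Any network with positive line costs and a walking path to $r$ from each node of each $G^r$ satisfies the assumption for some $\rho$. Conversely, the assumption implies that such paths exist.

A **strategy** for destination $r$ specifies, at each node $j\ne r$ of $G^r$, an ordered list of arcs of $j^+$ that ends with a walking arc. It also specifies, whenever $\sigma(a)$ lies in $G^r$, whether a passenger arriving on $a$ stays on board.

A strategic flow $x\in X$ is loaded in topological order. At node $j$, the passengers who stay on board are loaded first. They always fit, and they leave residual capacities $\bar u_a$. All other passengers who have not reached their destination form a uniformly mixed queue, with positions $t\in[0,1)$. Let $\mu_a(t)$ be the mass that takes arc $a$ from the positions before $t$. A passenger at position $t$ takes the first listed arc that is a walking arc or satisfies $\mu_a(t)<\bar u_a$. Choices are constant between successive saturations, so this rule determines the process. It is the loading procedure of [10], parametrized by queue position.

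The **cutoff** $\tau_a(x)$ of a line arc is the least $t\in[0,1]$ with $\mu_a(t)=\bar u_a$, or 1 if there is no such $t$. In particular $\tau_a(x)=0$ whenever $\bar u_a=0$, in agreement with the convention of [10] for empty queues. Walking arcs always have cutoff 1. A line arc with $\tau_a(x)<1$ is a **bottleneck** of $x$. Every bottleneck is saturated.

We may also prescribe an arbitrary vector $\tau\in[0,1]^{A_L}$ and disregard capacities. A passenger then draws an independent uniform position $t$ in each queue, and takes the first listed arc with $t<\tau_a$. For a list $E=(a_1,\dots,a_m)$, the access probabilities are
$$\pi_{a_i}(E,\tau)=\max_{l\le i}\tau_{a_l}-\max_{l<i}\tau_{a_l},\tag{1}$$
where an empty maximum is zero. We call the result the flow *generated under* $\tau$. The loaded flow of $x$ is the flow it generates under $\tau(x)$. The cost $C^s(x)$ of a strategy $s$, used or not, is its expected cost under $\tau(x)$.

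Let $V(\tau)$ be the total cost when every passenger follows a cheapest strategy under $\tau$. The **relative gap** of [10] is
$$g(x)=\frac{\max_{x'\in X}\langle C(x),x-x'\rangle}{\langle C(x),x\rangle}=1-\frac{V(\tau(x))}{\langle C(x),x\rangle}.\tag{2}$$
If the total cost is zero, we set $g(x)=0$ and read the last ratio as 1. The flow $x$ is a **strategic equilibrium** if $g(x)=0$.

## 4. A linear description of equilibrium flows

### 4.1. Flows under prescribed cutoffs

For a destination $r$ and a node $j\neq r$ of $G^r$, write $p(S)=\sum_{a\in S}p_a$ and define
$$\Pi_j^r(\tau)=\Big\{p\in\mathbb R_+^{j^+}:\ p(j^+)=1,\quad p(S)\le\max_{a\in S}\tau_a\ \text{ for all }\emptyset\ne S\subseteq j^+\Big\}.$$
It suffices to impose the inequalities for the sets $\{a'\in j^+:\tau_{a'}\le\tau_a\}$, $a\in j^+$. Thus at most $|j^+|$ of them are needed.

**Lemma 1.** *The polytope $\Pi^r_j(\tau)$ is the convex hull of the vectors $\pi(E,\tau)$. A linear function $\langle h,p\rangle$ is minimized over it by the list that sorts the arcs by nondecreasing $h_a$ and stops at the first walking arc.*

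*Proof.* A passenger takes an arc of $S$ only if $t<\max_{a\in S}\tau_a$. Hence every $\pi(E,\tau)$ lies in the polytope. Number the arcs so that $h_1\le\dots\le h_m$. For $p\in\Pi_j^r(\tau)$,
$$\langle h,p\rangle=h_m-\sum_{i<m}(h_{i+1}-h_i)\,p(\{1,\dots,i\}).$$
By (1), the sorted list brings every $p(\{1,\dots,i\})$ to its upper bound. So every linear function attains its minimum at a vector $\pi(E,\tau)$, and both claims follow. ∎

For destination $r$, let $b^r_a$ be the mass that enters arc $a$ from a queue, and $y^r_a$ the mass that enters it by staying on board. We set $y^r_a=0$ unless $a$ has a predecessor on a line. Let $z_j^r$ be the mass queueing at $j$. Put
$$v_a^r=b_a^r+y_a^r,\qquad v_a=\sum_r v_a^r .$$
A *flow* is a vector $f=(b,y,z)$, and its cost is $c(f)=\sum_a c_av_a$. Let $F(\tau)$ be the polytope of nonnegative flows that satisfy, in each $G^r$ and at all $j\ne r$,
$$y^r_{\sigma(a)}\le v_a^r,\qquad z_j^r=d_{jr}+\sum_{a\in j^-}v_a^r-\sum_{a\in j^+}y_a^r,\qquad (b_a^r)_{a\in j^+}\in z_j^r\,\Pi_j^r(\tau).\tag{3}$$
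For fixed $\tau$, this is a linear system with $O(|A|)$ variables and constraints per destination.

**Lemma 2.** *The flows generated under $\tau$ by the elements of $X$ are exactly the points of $F(\tau)$. Given rational $\tau$ and $f\in F(\tau)$, a strategic flow that generates $f$ can be computed in polynomial time.*

*Proof.* Generated flows satisfy (3) by Lemma 1. Conversely, fix $f\in F(\tau)$ and a destination $r$. Visit the nodes in topological order, treating at each node first the decisions to stay and then the list. We maintain a distribution over partial strategies, shared by all origins, that reproduces the coordinates of $f$ determined by the decisions treated so far.

For the decision at the end of arc $a$, extend each partial strategy by "stay" with probability $y^r_{\sigma(a)}/v_a^r$. For the list at $j$, use Lemma 1 to write $(b_a^r/z_j^r)_{a\in j^+}$ as a convex combination of at most $|j^+|$ vertices, and draw the list accordingly. A list for a vertex is obtained by sorting its support by increasing cutoff and appending a walking arc if necessary. When a denominator vanishes, any choice will do. Each new decision is independent of the earlier ones, so the new coordinates are reproduced.

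After each step, replace the distribution by a basic feasible solution of the linear system stating that the weights sum to one and reproduce the coordinates. This leaves $O(|A|)$ partial strategies, with weights of polynomial encoding length. ∎

In particular,
$$V(\tau)=\min\{c(f):f\in F(\tau)\}.\tag{4}$$

### 4.2. Consistency with the capacities

Define
$$P(\tau)=\{f\in F(\tau):\ v_a\le u_a\text{ for all }a\in A_L,\ \text{ and } v_a=u_a\text{ whenever }\tau_a<1\}.$$
The loaded flow of any $x$ belongs to $P(\tau(x))$. The next lemma is a converse.

**Lemma 3.** *If $x$ generates under $\tau$ a flow $f\in P(\tau)$, then $f$ is the loaded flow of $x$, and $\tau(x)\le\tau$.*

*Proof.* We show, in topological order, that each strategy has the same arc flows under $\tau$ as under loading. Suppose this holds on the arcs entering $j$. Then the two processes have the same residual capacities and the same queue at $j$.

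Let $\mu_a(t)$ refer to the process under $\tau$. Since $f\in P(\tau)$, we have $\mu_a(1)\le\bar u_a$, and $\mu_a(\tau_a)=\bar u_a$ if $\tau_a<1$. Let $\tau'_a$ be the least $t$ with $\mu_a(t)=\bar u_a$, or 1 if there is none. Then $\tau'_a\le\tau_a$, and $\mu_a$ is constant on $[\tau_a',1]$.

Suppose that a list with positive mass in the queue selects $a$ at position $t$. It then selects $a$ on some interval starting at $t$, so $t<\tau'_a$ and $a$ is not yet full. Every arc $a'$ earlier on the list satisfies $t\ge\tau_{a'}\ge\tau'_{a'}$, and is full. The process under $\tau$ therefore obeys the loading rule at $j$, and the loading cutoffs at $j$ are the numbers $\tau'_a$. ∎

**Theorem 1.**

(a) *If $\tau\ge\tau^*$, then $P(\tau^*)\subseteq P(\tau)$ and $V(\tau)\le V(\tau^*)$.*

(b) *Every $f\in P(\tau)$ is the loaded flow of some $x\in X$ with $g(x)\le1-V(\tau)/c(f)$. For rational $\tau$ and $f$, such an $x$ can be computed in polynomial time.*

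(c) *A flow $f$ is the loaded flow of an equilibrium if and only if $f\in P(\tau)$ and $c(f)=V(\tau)$ for some $\tau$.*

*Proof.* Raising cutoffs enlarges each $\Pi_j^r$ and can only remove saturation constraints. With (4), this gives (a). For (b), take $x$ from Lemma 2. By Lemma 3 its total cost is $c(f)$ and $\tau(x)\le\tau$, so $V(\tau(x))\ge V(\tau)$. Now apply (2). In (c), sufficiency follows from (b), and necessity follows by taking $\tau=\tau(x)$. ∎

Since our strategy sets differ from those of [10], we record the standard argument that an equilibrium exists. Map $(\tau,f)\in[0,1]^{A_L}\times F(\mathbf 1)$ to the set of pairs $(\tau',f')$ such that $\tau'$ maximizes $\sum_a\tau'_a(u_a-v_a)$ over the cube, $f'\in F(\tau)$ and $c(f')=V(\tau)$. The function $V$ is continuous by (1), and $F$ has a closed graph, so Kakutani's theorem gives a fixed point. There, an unsaturated arc has cutoff 1. An overloaded arc has cutoff 0 and so receives only passengers who stay on board, which is impossible for the first overloaded arc of a line. Hence $f\in P(\tau)$, and Theorem 1(c) applies.

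### 4.3. Strategies with a single list

In [10], a passenger arriving on $a$ stays on board exactly when $\sigma(a)$ heads the list at that node. Such *single-list* strategies are special cases of ours. Suppose that, whenever a line passes through a node, no other line arc leaves that node. This covers the model without priorities, where each line is a single arc, and time-expanded networks with one departure per node. Then all our results also hold with single-list strategies only.

To see this, modify the proof of Lemma 2 so that it reproduces only the loads $v_a^r$. Suppose that a line passes through $j$ along $a$ and $a'=\sigma(a)$, and let $\zeta$ be the mass bound for $r$ that starts at $j$ or arrives there on other arcs. By (3),
$$v^r_{a'}\le y^r_{a'}+\tau_{a'}(\zeta+v_a^r-y_{a'}^r)\le v_a^r+\tau_{a'}\zeta .$$
Draw a walking arc of $j^+$ with probability proportional to its load for destination $r$. Independently, put $a'$ in front of it with probability $v_{a'}^r/(v_a^r+\tau_{a'}\zeta)$. This reproduces all loads out of $j$. At the remaining nodes there is no decision to stay.

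Costs and capacity constraints depend only on loads. Hence $V$ is the same for both classes of strategies, and Theorem 1 holds for single-list strategies once flows with equal loads $v^r_a$ are identified.

## 5. Sensitivity of an optimal strategy

Fix $\tau$ and a destination $r$, which we often omit from the notation. Let $\omega_j$ be the least expected cost from the queue at $j$, and let $h_a$ be the least expected cost from the moment of entering arc $a=(j,j')$. Backward induction and Lemma 1 give $\omega_r=0$ and
$$h_a=c_a+\min\{\omega_{j'},h_{\sigma(a)}\},\qquad \omega_j=\min_{p\in\Pi_j(\tau)}\langle h,p\rangle,\tag{5}$$
where $h_{\sigma(a)}=\infty$ if $a$ has no successor in $G^r$. We have $V(\tau)=\sum_{j,r}d_{jr}\omega_j^r$.

Fix the optimal strategy that uses sorted lists and stays on board whenever $h_{\sigma(a)}\le\omega_{j'}$. Let $p_a$ be its access probabilities, and let $\bar z_j$ and $\bar b_a=\bar z_jp_a$ be the flows generated under $\tau$ when all passengers bound for $r$ follow it. These flows may violate the capacities.

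A passenger who leaves a queue by arc $a$ travels to a definite node $\operatorname{end}(a)$ before queueing again or arriving. Let $\gamma_a$ be the cost of this leg. For a line arc, the leg is the whole ride that starts with $a$. Then
$$h_a=\gamma_a+\omega_{\operatorname{end}(a)},\qquad \bar z_j=d_{jr}+\sum_{a:\operatorname{end}(a)=j}\bar b_a\quad(j\ne r).\tag{6}$$
The **weight** of a line arc is the total cost of the rides that start with it:
$$w_a=\sum_r\bar b_a^r\gamma_a^r .$$
The whole ride is charged to its first arc because a passenger who fails to board also loses priority on the later arcs.

**Lemma 4.** (a) *The weights at $\tau$ satisfy $w(A_L)\le V(\tau)$, and $w_a\le\tau_aV(\tau)$ for each line arc $a$.*

(b) *Let $\tau^*$ be any cutoff vector, let $0<\theta<1$, and put $Q=\{a\in A_L:\tau_a^*<\theta\tau_a\}$. Then*
$$V(\tau^*)\le V(\tau)+\rho\,\big[(1-\theta)V(\tau)+w(Q)\big].$$

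*Proof.* (a) The sum $w(A_L)$ is the part of $V(\tau)$ spent in vehicles.

For the second claim, let $a\in j^+$ have $p_a>0$ for destination $r$. Then $p_a=\tau_a-t_0\le\tau_a(1-t_0)$, where $t_0$ is the largest cutoff of an arc preceding $a$ on the list, or zero if there is none. Every position $t\ge t_0$ receives an arc whose label is at least $h_a\ge\gamma_a$. Hence $\omega_j\ge(1-t_0)\gamma_a$, and $p_a\gamma_a\le\tau_a\omega_j$. Therefore $w_a\le\tau_a\sum_r\bar z_j^r\omega_j^r$. The last sum is the cost incurred from $j$ onwards by the passengers who queue at $j$, so it is at most $V(\tau)$.

(b) Fix $r$. Let $\omega^*$ and $h^*$ be the labels at $\tau^*$, and put $\Delta_j=\omega_j^*-\omega_j$. Consider a node $j\ne r$ and an arc $a\in j^+$. Staying on board is always possible, so
$$h_a^*\le\gamma_a+\omega^*_{\operatorname{end}(a)}=h_a+\Delta_{\operatorname{end}(a)}.\tag{7}$$

Let $a_0$ be a walking arc of $j^+$ with least label $h^*$. If $a$ is a line arc, apply Assumption A to the successive arcs of the ride starting with $a$. This yields a walking path of cost at most $\rho\gamma_a$ from $j$ to $\operatorname{end}(a)$ or to $r$. In both cases,
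$$h^*_{a_0}\le\rho\gamma_a+\omega^*_{\operatorname{end}(a)}\le h_a+\Delta_{\operatorname{end}(a)}+\rho\gamma_a.\tag{8}$$

Set $\lambda_a=0$ on $Q$, $\lambda_a=\theta$ on the other line arcs, and $\lambda_a=1$ on walking arcs. Define $p'$ by giving probability $\lambda_ap_a$ to each $a\in j^+$ and adding the remaining probability to $a_0$. For a nonempty set $S\subseteq j^+$ of line arcs,
$$p'(S)=\theta\,p(S\setminus Q)\le\theta\max_{a\in S\setminus Q}\tau_a\le\max_{a\in S}\tau^*_a .$$
Sets containing a walking arc impose no restriction. Thus $p'\in\Pi_j(\tau^*)$, and (5), (7) and (8) give
$$\Delta_j\le\sum_{a\in j^+}p_a\big[\Delta_{\operatorname{end}(a)}+\rho(1-\lambda_a)\gamma_a\big].$$
Multiply by $\bar z_j$ and sum over $j\ne r$. Using (6) and $\Delta_r=0$, we obtain
$$\sum_jd_{jr}\Delta_j\le\rho\sum_a(1-\lambda_a)\bar b_a\gamma_a .$$
Summing over destinations gives $V(\tau^*)-V(\tau)\le\rho\sum_{a\in A_L}(1-\lambda_a)w_a$. The claim now follows from (a). ∎

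## 6. The search for the bottlenecks

By Lemma 4, an overestimate of the cutoffs can be poor only if the arcs on which it is wrong carry a substantial share of the weight. The weights are computed from the guess alone, so they tell us where to look next.

Let $1\le k\le|A|$ and $0<\varepsilon\le1$. Set
$$M=\lceil3\rho/\varepsilon\rceil,\qquad\theta=1-\frac1M,\qquad\ell=\lceil M\ln(kM)\rceil,\qquad\Lambda=\{\theta,\theta^2,\dots,\theta^\ell\}.$$
Note that $\theta^\ell\le1/(kM)$.

We build a search tree of cutoff vectors with root $\mathbf 1$. At a vector $\tau$, let $B(\tau)=\{a:\tau_a<1\}$, and sort the line arcs outside $B(\tau)$ by nonincreasing weight at $\tau$. A child of $\tau$ is obtained by making three choices:

1. an integer $m$ with $1\le m\le k-|B(\tau)|$;
2. a set of $m$ arcs among the first $mM$ in this order, or among all of them if there are fewer;
3. a new cutoff from $\Lambda$ for each of these $m$ arcs.

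Let $T$ be the set of vectors in the tree. Pseudocode is given in Appendix A.

**Theorem 2.** *Under Assumption A, the tree has at most*
$$K=(6M\ell)^k=\Big(O\big(\rho^2\varepsilon^{-2}\log(2k\rho/\varepsilon)\big)\Big)^k$$
*nodes. For every cutoff vector $\tau^*$ with at most $k$ entries in $[0,\theta]$, there is a $\tau\in T$ such that*
$$\tau\ge\tau^*\qquad\text{and}\qquad V(\tau^*)\le(1+\varepsilon)V(\tau).\tag{9}$$

*Proof.* For a given $m$, a node has at most $\binom{mM}{m}\ell^m\le(3M\ell)^m$ children. An integer $i\ge1$ is an ordered sum of positive integers in $2^{i-1}$ ways. So at most $\frac12(6M\ell)^i$ nodes have $|B(\tau)|=i$, and the total is at most $1+\frac12\sum_{i=1}^k(6M\ell)^i\le K$.

Let $B^*=\{a:\tau_a^*\le\theta\}$. For $a\in B^*$, let $\hat\tau_a$ be the least element of $\Lambda$ that is at least $\tau_a^*$. Call $\tau$ *faithful* if $B(\tau)\subseteq B^*$ and $\tau_a=\hat\tau_a$ on $B(\tau)$. The root is faithful, and every faithful vector dominates $\tau^*$. Choose a faithful $\tau\in T$ for which $B=B(\tau)$ has maximum cardinality, and write $V=V(\tau)$. We claim that
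$$w(B^*\setminus B)\le V/M.\tag{10}$$

Suppose not. Let $w_1\ge\dots\ge w_n$ be the sorted weights of the line arcs outside $B$, and put $w_{n+1}=0$. Let $m_i$ be the number of arcs of $B^*$ among the first $i$. Summation by parts and Lemma 4(a) give
$$\sum_{i=1}^n(w_i-w_{i+1})\Big(m_i-\frac iM\Big)=w(B^*\setminus B)-\frac1M\sum_{i=1}^nw_i>0 .$$
Hence $i<m_iM$ for some $i$, and $1\le m_i\le k-|B|$. These $m_i$ arcs of $B^*$ lie among the first $m_iM$ arcs. Giving them the cutoffs $\hat\tau_a$ produces a faithful child of $\tau$, which contradicts the choice of $\tau$. This proves (10).

Now consider $Q=\{a:\tau_a^*<\theta\tau_a\}$. It is contained in $B^*$. By the definition of $\hat\tau$, an arc of $B$ can belong to $Q$ only if $\tau_a=\theta^\ell$. By Lemma 4(a), such arcs have total weight at most $k\theta^\ell V\le V/M$. Together with (10), this gives $w(Q)\le2V/M$. Lemma 4(b) then yields
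$$V(\tau^*)\le(1+3\rho/M)V\le(1+\varepsilon)V.\qquad∎$$

We can now state the main result.

**Theorem 3.** *Under Assumption A, each of the following tasks can be carried out deterministically in time $K\cdot\operatorname{poly}(\langle I\rangle,\rho/\varepsilon)$, by solving one linear program per node of the tree and applying Lemma 2 once.*

(a) *Either certify that no strategic flow has at most $k$ bottlenecks, or return $x\in X$ such that $g(x)\le g(x^*)+\varepsilon$ for every $x^*\in X$ with at most $k$ bottlenecks.*

(b) *Given also a rational linear function of the arc loads, either certify that no equilibrium has at most $k$ bottlenecks, or return $x\in X$ with $g(x)\le\varepsilon$ at which this function is no larger than at any equilibrium with at most $k$ bottlenecks.*

*Both statements remain true if only the arcs with cutoff at most $1-1/M$ are counted as bottlenecks.*

*Proof.* Let $x^*$ have at most $k$ bottlenecks, in either sense. Let $f^*$ be its loaded flow and put $\tau^*=\tau(x^*)$. Take $\tau\in T$ satisfying (9). By Theorem 1(a) and (2),
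$$f^*\in P(\tau),\qquad V(\tau)\ge\frac{1-g(x^*)}{1+\varepsilon}\,c(f^*).\tag{11}$$

For (a), minimize $c(f)$ over $P(\tau)$ for every $\tau\in T$. If all these programs are infeasible, no such $x^*$ exists. Otherwise keep the solution with the largest ratio $V(\tau)/c(f)$. By (11), this ratio is at least $(1-g(x^*))/(1+\varepsilon)\ge1-g(x^*)-\varepsilon$. Theorem 1(b) provides the required $x$.

For (b), consider the polytopes
$$P_\varepsilon(\tau)=\{f\in P(\tau):c(f)\le(1+\varepsilon)V(\tau)\},\qquad\tau\in T.$$
By (11), their union contains the loaded flow of every equilibrium with at most $k$ bottlenecks. By Theorem 1(b), each of their points is the loaded flow of some $x$ with $g(x)\le\varepsilon$. So it suffices to minimize the given function over each polytope.

The elements of $\Lambda$ have $O(\ell\log M)$ bits. The recursion (5), the weights and the linear programs therefore take polynomial time per node. ∎

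The output is a strategic flow in the exact model: no capacity or priority is relaxed. The value of $k$ need not be known. Running (b) for $k=1,2,\dots$ produces a flow of gap at most $\varepsilon$, at the latest when $k$ reaches the least number of bottlenecks of an equilibrium.

*Remark.* For fixed $k$, one can reduce the dependence on $\rho$ to a polynomial in $\log\rho$ by enumerating the bottlenecks. Let $\tau^*$ have at most $k$ entries below 1. First raise its entries above $1-\varepsilon/(3\rho)$ to 1. By Lemma 4(b), this divides $V$ by at most $1+\varepsilon/3$. Then round each remaining positive value $1-\tau_a^*$ down to an integer power of $1+\varepsilon/(4k)$. With sorted labels, (5) reads
$$\omega_j=h_1+\sum_i(h_{i+1}-h_i)\min_{l\le i}(1-\tau_l).$$
So rounding at one node divides its label, and hence every label, by at most $1+\varepsilon/(4k)$. At most $k$ nodes are affected, and $(1+\varepsilon/3)(1+\varepsilon/(4k))^k\le1+\varepsilon$. Thus (9) holds for one of $\big(O(|A|k\varepsilon^{-1}\log(3\rho/\varepsilon))\big)^k$ candidates. For fixed $k$, this gives a fully polynomial approximation scheme whatever the value of $\rho$.

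## 7. Lower bounds

In this section every line consists of one arc. There are no priorities, so the results apply equally to the models of [10] and [13].

### 7.1. A single origin-destination pair

We reduce from polymatrix games with $n$ players, two actions per player, degree at most three and edge payoffs in $[0,1]$. The *regret* of a player at a mixed profile is the largest gain available by deviating. We use the following statements.

- **(R)** For some constant $\varepsilon_1>0$, it is PPAD-hard to find a profile of such a game at which every regret is at most $\varepsilon_1$ (Rubinstein [16]).
- **(PCP)** For some constants $\varepsilon_2,\delta_2>0$, End-of-Line instances of size $s$ reduce in polynomial time to finding, in such a game with $s(\log s)^{O(1)}$ players, a profile at which at most a fraction $\delta_2$ of the regrets exceed $\varepsilon_2$. The circuit form of this statement was conjectured by Babichenko, Papadimitriou and Rubinstein [2] and is proved in the recent preprint [15]. The passage to games is in the proof of Theorem 2 of [2].
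- **(ETH for PPAD)** End-of-Line requires time $2^{s/(\log s)^{O(1)}}$. This is a hypothesis, stated as Conjecture 1 in [2].

**Theorem 4.** *Consider networks satisfying Assumption A with one origin-destination pair, no priorities and at most four arcs on any path.*

(a) *Finding $x$ with $g(x)\le\varepsilon$ is PPAD-hard, even when $\rho$ and $1/\varepsilon$ are polynomially bounded.*

(b) *Given (PCP), it is PPAD-hard for certain constants $\rho$ and $\varepsilon$. Given also ETH for PPAD, there is no $\alpha>0$ for which this problem can be solved in time $2^{k^{1-\alpha}}\operatorname{poly}(\langle I\rangle)$, where $k$ is the total number of line arcs.*

The construction rests on the following observation. A passenger who competes for a saturated arc is affected by the costs beyond it, but does not change the flow through it. Influence therefore passes through the arc in one direction only.

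Index the $2n$ actions by $e$. If $e$ and $e'$ belong to neighbouring players, set $H_{ee'}=(1-\text{payoff of }e\text{ against }e')/6$. Otherwise set $H_{ee'}=0$. All row and column sums of $H$ are at most 1. Regrets measured by the losses $(H\xi)_e$ at a profile $\xi$ are one sixth of the original regrets.

Let $Z\ge8$ be an integer. The network has an origin $o$, a node $o_i$ for each player, nodes $j_e$ and $j'_e$ for each action, and a destination $r$. Its arcs are listed in Table 1, where arcs of zero capacity are omitted. The demand $D$ is the total capacity of the line arcs leaving $o$, so $D\le5nZ$.

**Table 1.** The network associated with a game

| arc | capacity | base cost | name |
|---|---|---|---|
| $(o,o_i)$ | $1$ | 0 | |
| $(o,j_e)$ | $Z$ | 0 | |
| $(o,j'_e)$ | $Z(1-\sum_{e'}H_{e'e})$ | 0 | |
| $(o,r)$ | $\infty$ | 5 | |
| $(o_i,j_e)$, for $e$ an action of $i$ | $\infty$ | 0 | |
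| $(j_e,j'_{e'})$ | $ZH_{ee'}$ | 0 | regular |
| $(j_e,r)$ | $Z(1-\sum_{e'}H_{ee'})$ | 0 | regular |
| $(j_e,j'_e)$ | $1$ | 2 | overflow |
| $(j_e,r)$ | $\infty$ | 4 | |
| $(j'_e,r)$ | $Z$ | 0 | |
| $(j'_e,r)$ | $\infty$ | $Z$ | |

Give the nodes $o,o_i,j_e,j'_e,r$ the levels $0,1,2,3,4$. The cost of an arc is its base cost plus the difference between the levels of its ends. Every line arc then costs at least 1, and Assumption A holds with $\rho=Z+1$. There are $O(n)$ line arcs.

**Lemma 5.** *From any strategic flow $x$ in this network with $g(x)\le Z^{-3}$, one can compute in polynomial time a profile of the game whose regrets sum to at most $360n/Z$.*

*Proof.* Let $f$ be the loaded flow of $x$, and put $\Gamma=c(f)-V(\tau(x))$. Every path costs at most $Z+6$, so
$$\Gamma\le5nZ(Z+6)Z^{-3}\le\frac{35n}{4Z}.\tag{12}$$
The levels add 4 to the cost of every $o$–$r$ path and do not affect $\Gamma$. We therefore compute the labels (5) at $\tau(x)$ with base costs. Define
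$$R_j=\sum_{a\in j^+}v_ah_a-z_j\omega_j .$$
These numbers are nonnegative by (3) and (5), and they sum to $\Gamma$ by flow conservation.

An unsaturated arc $a\in j^+$ has cutoff 1, so moving probability onto it preserves membership in $\Pi_j$. Consequently,
$$R_j\ge\sum_{a'\in j^+}v_{a'}(h_{a'}-h_a)^+\qquad\text{for every unsaturated }a\in j^+.\tag{13}$$
The *slack* of a line arc $a$ is $u_a-v_a$. We examine the four kinds of nodes in turn.

*The nodes $j'_e$.* Write $z'_e$, $\varphi_e$ and $R'_e$ for the inflow, the label and the value of $R$ at $j_e'$. The entering arcs have total capacity $Z+1$, so $z'_e\le Z+1$. We have $\varphi_e=Zq$, where $1-q$ is the cutoff of the outgoing line arc.

If $q>0$, that arc is saturated and $Z\le z'_e(1-q)$. Hence $\varphi_e\le z'_eq\le z_e'-Z\le1$. Moreover $R'_e=Z(z'_e-Z)-z'_e\varphi_e$, which can be rewritten as
$$(z'_e-Z)-\varphi_e=\frac{R'_e+(z'_e-Z)\varphi_e}{Z}.$$
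If $q=0$, then $\varphi_e=0$ and $R'_e\ge Z(z'_e-Z)^+$. In both cases,
$$0\le\varphi_e\le1,\qquad|\varphi_e-(z'_e-Z)^+|\le\frac{1+R'_e}{Z}.\tag{14}$$
It follows that regular arcs have labels in $[0,1]$ and overflow arcs have labels in $[2,3]$. The labels of $j_e$ and $o_i$ are at most 4.

*The origin.* The total slack of the line arcs leaving $o$ equals the flow on the walking arc $(o,r)$. If this slack is positive, an arc of label at most 4 is unsaturated. By (13), the total slack is at most $R_o$.

*The nodes $j_e$.* Write $\psi_e$ and $R_e$ for the label and the value of $R$ at $j_e$. Let $\eta_e\in[0,1]$ be the flow on $(o_i,j_e)$, and let $\beta_e$ be the slack of $(o,j_e)$. The inflow is $z_e=Z-\beta_e+\eta_e\le Z+1$. Let $t_e$ and $t'_e$ be the flows on the overflow arc and on the walking arc leaving $j_e$, and let $\kappa_e$ be the total slack of the regular arcs leaving $j_e$. Conservation gives
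$$t_e+t'_e-\kappa_e=\eta_e-\beta_e .$$
If $t'_e>0$, some line arc leaving $j_e$ is unsaturated, and (13) gives $t'_e\le R_e$. If $\kappa_e>0$, some regular arc is unsaturated, and (13) gives $t_e+t'_e\le R_e$. In all cases, therefore,
$$t'_e\le R_e,\qquad\kappa_e\le\beta_e+R_e,\qquad|t_e-\eta_e|\le\beta_e+R_e.\tag{15}$$

In the identity $z_e\psi_e=\sum_{a\in j_e^+}v_ah_a-R_e$, the regular arcs contribute between $Z(H\varphi)_e-\kappa_e$ and $Z(H\varphi)_e$. The other two arcs contribute between $0$ and $3+4R_e$. Since $|z_e-Z|\psi_e\le4(1+\beta_e)$, we obtain
$$Z\,|\psi_e-(H\varphi)_e|\le7+5\beta_e+3R_e .$$
Summing over $e$, and using $\sum_e\beta_e\le R_o$ and $Z\ge8$, gives
$$\|\psi-H\varphi\|_1\le14n/Z+\Gamma.\tag{16}$$

Next, $z'_e-Z$ equals $t_e$ minus the slacks of $(o,j'_e)$ and of the regular arcs entering $j'_e$. By (15) and the bound at the origin,
$$\sum_e|z'_e-Z-\eta_e|\le2R_o+2\sum_eR_e .$$
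As $\eta_e\ge0$, it follows from (14) that
$$\|\varphi-\eta\|_1\le2n/Z+2\Gamma.\tag{17}$$

*The nodes $o_i$.* For each player $i$, add the slack of $(o,o_i)$ to $\eta_e$, where $e$ is an action of $i$ with least $\psi_e$. This gives a mixed profile $\xi$ with $\|\xi-\eta\|_1\le\Gamma$. The column sums of $H$ are at most 1, so (16) and (17) imply
$$\|\psi-H\xi\|_1\le16n/Z+4\Gamma .$$
Measured by the losses $\psi$, the regret of player $i$ is exactly $R_{o_i}$. With two actions, changing the losses changes the regret by at most the sum of their absolute changes. So the regrets measured by $H\xi$ sum to at most $16n/Z+5\Gamma$, which is at most $60n/Z$ by (12). Multiplying by 6 completes the proof. ∎

*Proof of Theorem 4.* We may assume $\varepsilon_1,\varepsilon_2,\delta_2\le1$. In both parts take $\rho=Z+1$ and $\varepsilon=Z^{-3}$.

For (a), let $Z=\lceil360n/\varepsilon_1\rceil$. By Lemma 5 every regret is at most $\varepsilon_1$, and (R) applies.

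For (b), let $Z=\lceil360/(\varepsilon_2\delta_2)\rceil$, which is a constant. The average regret is at most $\varepsilon_2\delta_2$, so at most a fraction $\delta_2$ of the regrets exceed $\varepsilon_2$. By (PCP), End-of-Line instances of size $s$ reduce to networks with $k=s(\log s)^{O(1)}$ line arcs. Both assertions follow. ∎

### 7.2. The dependence on the accuracy

Chen et al. [5] showed that, under the exponential time hypothesis for 3-SAT, the existence of a $k$-clique in a graph with $n$ vertices cannot be decided in time $\phi(k)n^{o(k)}$ for any computable function $\phi$.

**Theorem 5.** *Under that hypothesis, task (b) of Theorem 3 cannot be performed in time $\phi(k)(\langle I\rangle/\varepsilon)^{o(k)}$ for any computable $\phi$, even with $\rho=3$, two destinations and no priorities.*

*Proof.* Take a graph with $m\ge1$ edges, and let $k\ge2$. Create destinations $r$ and $r'$. For each vertex $i$, create a line arc $(j_i,j'_i)$ of capacity 1 and cost 1, followed by free walking arcs to $r$ and to $r'$. Add walking arcs $(j_i,r)$ of cost 3 and $(j_i,r')$ of cost 1.

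An origin $o$ has demand $2k$ for $r'$, and free walking arcs to all the $j_i$. For each edge $e$, an origin $o_e$ has demand $1/m$ for $r$, free walking arcs to the two nodes $j_i$ with $i\in e$, and a *direct* walking arc to $r$ of cost 2. The objective is to maximize the total load of the direct arcs. Set $\varepsilon=1/(4m(2k+1)^2)$.

Passengers bound for $r'$ always pay 1. For those bound for $r$, the label at $j_i$ is $3-2\tau_i$, where $\tau_i$ is the cutoff of $(j_i,j'_i)$.

Suppose there is a $k$-clique. Send two units from $o$ to $j_i$ for each clique vertex $i$, with the line arc as their first choice. Then $\tau_i=1/2$ at these vertices. Route the demands of the clique edges directly, and every other edge demand through the line arc of an endpoint outside the clique. This is an equilibrium with $k$ bottlenecks and direct load $\binom k2/m$.

Conversely, suppose there is no $k$-clique, and let $x$ have direct load at least $\binom k2/m$. Put $S=\{i:\tau_i(x)<(k+1)/(2k+1)\}$. For $i\in S$ the line arc is saturated, so the inflow at $j_i$ exceeds $(2k+1)/(k+1)$. The total demand is $2k+1$, and hence $|S|\le k$. Thus $S$ spans fewer than $\binom k2$ edges.

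At least $1/m$ units of direct flow therefore belong to edges with an endpoint outside $S$. These passengers could each save at least $1/(2k+1)$. The total cost is at most $3(2k+1)$, so
$$g(x)\ge\frac1{3m(2k+1)^2}>\varepsilon .$$
Hence task (b) returns a flow of direct load at least $\binom k2/m$ exactly when the graph has a $k$-clique. ∎

## 8. Conclusion

The number of bottlenecks governs the difficulty of approximating a strategic equilibrium. In acyclic networks with a bounded walking penalty and at fixed accuracy, the size of the network and the number of origin-destination pairs enter the running time only through a fixed polynomial. Under the hypotheses of Theorem 4, an essentially exponential dependence on the number of bottlenecks is unavoidable, already for one origin-destination pair.

Our guarantee concerns the relative gap, and does not bound the distance to an exact equilibrium. The constants are large, and we report no computational experiments. Theorem 1 may nevertheless be useful by itself: for any cutoffs proposed by a heuristic, one linear program gives the cheapest consistent flow, if there is one, together with a bound on its gap.

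Two questions remain open. The first is whether Theorem 3 extends to single-list strategies in networks where a passing line shares a node with other departures. The second is whether an accuracy dependence polynomial in $\log(1/\varepsilon)$ is possible for fixed $k$ when no objective is imposed.

## A. Search procedure

The procedure below performs task (b) of Theorem 3. Call EXPLORE(**1**), and convert the best recorded flow into strategies by Lemma 2. If no flow is recorded, no equilibrium has at most $k$ bottlenecks.

```
procedure EXPLORE(τ)
  compute the labels (5), V(τ) and the weights w     [best response]
  minimize the objective over P_ε(τ)                 [linear program]
  if feasible then record τ and the solution endif
  B := {a : τ_a < 1}                                 [arcs already fixed]
  sort the arcs of A_L \ B by nonincreasing weight
  for m = 1 to k − |B| do
    for each set S of m arcs among the first mM do   [new bottlenecks]
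      for each τ' with τ'_a ∈ Λ on S and τ' = τ off S do
        EXPLORE(τ')
      endfor
    endfor
  endfor
```
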